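# The black-box cost of computing transfer entropy for spiking processes with bounded rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous time transfer entropy between two spike trains has an explicit form. This form contains a coarse grained rate, an average over all source histories, which must usually be found numerically. We determine how far numerical schemes can be improved when the model is accessed only by evaluating its spike rates. The rates lie between fixed positive bounds, may depend arbitrarily on the target's past, and remember the source for times $\tau^{xy}$ (target rate) and $\tau^{yy}$ (source rate). The task is to find the transfer entropy per unit time, to fixed accuracy, over an interval that is long compared with the memory but subexponential in it. As the memory times grow in proportion, the worst-case number of evaluations grows exponentially, and we find the exact exponent at every nontrivial accuracy. As the permitted error decreases, the exponent approaches $C_x\tau^{xy}+C_y\tau^{yy}$, where $C_x$ and $C_y$ are the Poisson channel capacities of the two neurons. The lower bound covers all randomized adaptive algorithms and also holds for the stationary rate. On finite intervals a conditional particle filter attains it.

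## I. Introduction

Transfer entropy [1] measures how much the past of a source $y$ improves predictions of a target $x$. Spinney, Prokopenko and Lizier [2] formulated it in continuous time. For a target with $N_x$ spikes at times $t_i\in[0,t]$, their pathwise transfer entropy is

$$\mathcal T_{y\to x}=\sum_{i=1}^{N_x}\ln\frac{\lambda_{x|y}(t_i)}{\lambda_x(t_i)}+\int_0^t\big(\lambda_x(u)-\lambda_{x|y}(u)\big)\,du. \tag{1}$$

Here $\lambda_{x|y}$ is the target's spike rate given both histories, and the coarse grained rate $\lambda_x$ is its rate given its own history alone. The formalism has since been developed mathematically [3] and turned into an estimator for recorded data [4].

A model specifies $\lambda_{x|y}$ and the source rate $\lambda_{y|x}$, from which $\lambda_x$ has to be computed. Appendix D of [2] does this by Monte Carlo integration over source spike times. Path weight sampling [5] and its extension to transfer entropy [6] use a resampled population of hidden trajectories. How much work must any such scheme do?

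Several related limitations are known. Importance sampling needs a sample size exponential in a relative entropy [7], and conditional particle filters can need exponentially many particles in high dimension [8]. These results concern particular algorithms. Lower bounds for arbitrary estimators of entropy and mutual information from independent samples appear in [9,10], and conditional hardness results for learning to predict a sequence appear in [11]. An algorithm that can evaluate the rates has more than samples, since it may examine any history it chooses. To our knowledge, the optimal cost of computing transfer entropy with such access has not been determined.

We find this cost to leading exponential order for bounded rates and long memory. It is governed by the capacity of the Poisson channel [12–14]. The capacity of the source matters as well as that of the target, because the source can store information in its own spikes until the target has time to emit it.

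In Sect. II we state the result and its consequence for the coarse grained rate. In Sect. III we construct the processes that force the lower bound, and in Sect. IV we give a scheme that attains it. Section V treats examples. The derivations are in the appendices.

## II. Computing transfer entropy in continuous time

### A. Models and rate evaluations

As in Appendix D of [2], a model is a pair of measurable, time homogeneous rate functionals

$$\lambda_{x|y}[x^u_{u-\tau^{xx}},y^u_{u-\tau^{xy}}]\in[a_x,b_x],\qquad \lambda_{y|x}[x^u_{u-\tau^{yx}},y^u_{u-\tau^{yy}}]\in[a_y,b_y],$$

where $x^u_s$ is the path on $[s,u)$. The two trains never spike simultaneously. We fix $0<a_x<b_x$, $0<a_y\le b_y$ and $\sigma\ge0$. The class $\mathcal M_\tau$ consists of all models with

$$\tau^{xy}=\tau,\qquad \tau^{yy}=\sigma\tau,$$

and with no restriction on $\tau^{xx}$ or $\tau^{yx}$.

Unless described as stationary, a process starts at time $0$ from a silent past. We use complete histories in Eq. (1) and write $\bar T(t)=\mathbb E[\mathcal T_{y\to x}]/t$.

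---

**Definition 1.** An *evaluation* returns both rates at a time and a pair of histories chosen by the algorithm. The cost $Q_\epsilon(\tau,t)$ is the least $Q$ for which some randomized adaptive algorithm, using at most $Q$ evaluations, finds $\bar T(t)$ to within $\epsilon$ with probability at least $2/3$ for every model in $\mathcal M_\tau$. All other computation is free.

---

Let $D(\lambda|\rho)=\lambda\ln(\lambda/\rho)-\lambda+\rho$. For a range of rates $[a,b]$, define

$$\rho=e^{-1}\big(b^b/a^a\big)^{1/(b-a)},\qquad C=D(a|\rho)=D(b|\rho)=\max_{a\le\lambda\le b}D(\lambda|\rho), \tag{2}$$

with $\rho=a$ and $C=0$ if $a=b$. Then $\rho\in[a,b]$. This defines $\rho_x,C_x$ and $\rho_y,C_y$.

We use the coding theorem for the Poisson channel [12–14] in the following form. Fix $0<\eta<1$. Messages of $\lfloor(1-\eta)Cw/\ln2\rfloor$ bits can be encoded as rate waveforms of duration $w$ with values in $[a,b]$, and decoded from the resulting Poisson spikes, with maximal error probability tending to zero as $w\to\infty$.

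Since $\lambda_x$ is a conditional mean of $\lambda_{x|y}$,

$$\bar T(t)=\frac1t\int_0^t\mathbb E\,D(\lambda_{x|y}|\lambda_x)\,du=\frac1t\int_0^t\mathbb E\big[D(\lambda_{x|y}|\rho_x)-D(\lambda_x|\rho_x)\big]du. \tag{3}$$

Thus $0\le\bar T\le C_x$, and an error of $C_x/2$ can be achieved with no evaluations.

### B. The cost exponent

Define

$$\phi(\ell)=\min\big\{C_x\ell,\ C_x\tau^{xy}+C_y\min(\ell,\tau^{yy})\big\},\qquad \mathcal E_\epsilon=\max_{\ell\ge0}\,[\phi(\ell)-2\epsilon\ell]. \tag{4}$$

The quantity $\mathcal E_\epsilon$ is proportional to $\tau$, continuous in $\epsilon$, and positive for $\epsilon<C_x/2$. Its limiting value is $\mathcal E_0=C_x\tau^{xy}+C_y\tau^{yy}$.

---

**Proposition 1.** Fix $0<\epsilon<C_x/2$. Let $\tau\to\infty$ with $t/\tau\to\infty$ and $\ln t=o(\tau)$. Then

$$\ln Q_\epsilon(\tau,t)=(1+o(1))\,\mathcal E_\epsilon .$$

If $\mathcal E_0\ge C_x\tau^{yy}$, and in particular if $\tau^{yy}\le\tau^{xy}$ or $C_y\ge C_x$, then

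$$\mathcal E_\epsilon=\Big(1-\frac{2\epsilon}{C_x}\Big)\big(C_x\tau^{xy}+C_y\tau^{yy}\big). \tag{5}$$

---

The first statement follows from Propositions 2 and 3 below. Under the condition in the second, $\phi(\ell)=\min(C_x\ell,\mathcal E_0)$, which gives Eq. (5).

Intuitively, $\phi(\ell)$ is the most information that the source's past can reveal through the next $\ell$ units of target activity. That past drives the target directly for a time $\tau^{xy}$, and it can be copied into new source spikes for a time $\tau^{yy}$. The target emits at most $C_x\ell$ nats in total. With $Q$ evaluations an algorithm can, in the worst case, verify only about $\ln Q$ of these nats. The transfer entropy per unit time is then undetermined within an interval of length $(\phi(\ell)-\ln Q)/\ell$.

### C. Implications for numerical work

The lower bound passes to the coarse grained rate itself.

---

**Corollary 1.** Let $\tau,t$ be as in Proposition 1, and fix $\delta>0$ with $\epsilon_0=\delta\ln(b_x/a_x)<C_x/2$. A procedure is given a uniformly random $u\in[0,t]$ and a target history up to $u$ drawn from the model. If it returns $\hat\lambda$ with $\mathbb E|\hat\lambda-\lambda_x(u)|\le\delta$ for every model in $\mathcal M_\tau$, then it needs at least $\exp[(1-o(1))\mathcal E_{\epsilon_0}]$ evaluations in the worst case.

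---

To see this, clip $\hat\lambda$ to $[a_x,b_x]$, where $D(\cdot|\rho_x)$ has Lipschitz constant at most $\ln(b_x/a_x)$. Average $D(\lambda_{x|y}(u)|\rho_x)-D(\hat\lambda|\rho_x)$ over a sufficiently large fixed number of simulations. By Eq. (3), this gives $\bar T(t)$ to any fixed accuracy $\epsilon>\epsilon_0$ with probability $5/6$. Simulation by thinning uses $O(t)$ evaluations with probability $5/6$, and we abort otherwise. Now apply Proposition 1 and let $\epsilon\searrow\epsilon_0$.

The lower bounds apply to the schemes of [2,5,6] when the rates are supplied as subroutines. They also apply to any estimator run on data simulated from those subroutines.

## III. Hard spiking processes

---

**Proposition 2.** Fix $0<\epsilon<C_x/2$ and $0<c<1$. There is a constant $K$ such that $Q_\epsilon(\tau,t)>e^{c\mathcal E_\epsilon}$ for all sufficiently large $\tau$ and all $t\ge K\tau$. This remains true for the subclass with $\tau^{xx},\tau^{yx}\le K\tau$. On that subclass it also holds with $\bar T(t)$ replaced by the stationary transfer entropy rate.

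---

Our processes repeatedly draw a random key from the source and emit it through the target. Their transfer entropy therefore measures the entropy of the key. The key's distribution is hidden in a table, of which each evaluation reveals at most one entry.

Fix a large integer $m$ and a small $\eta\in(0,1/3)$. Let $\ell^*$ be the smallest maximizer in Eq. (4). It is proportional to $\tau$ and at least $\tau$. Put

$$w=\frac{\tau}{m+1},\qquad m_x=m,\qquad m_y=\max\{\lfloor\tau^{yy}/w\rfloor-1,\,0\},\qquad m'=\lfloor\ell^*/w\rfloor .$$

These three integers do not depend on $\tau$. A *cycle* has length $L=(m'+1)w$ and consists of slots $0,\dots,m'$ of length $w$, each closed on the right. Choose codes of duration $w$ for the target and source carrying

$$n_x=\lfloor(1-\eta)C_xw/\ln2\rfloor,\qquad n_y=\lfloor(1-\eta)C_yw/\ln2\rfloor$$

bits respectively. Shorter messages are padded with zeros.

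*The schedule.* The key has $n$ bits. To each slot $j\ge1$ we assign a set $\mathsf X_j$ of at most $n_x$ bit positions and a set $\mathsf Y_j$ of at most $n_y$ positions. The sets $\mathsf X_j$ cover the key, and

$$\mathsf X_j\subseteq\bigcup_{i=j-m_x}^{j-1}\mathsf Y_i\quad(j>m_x),\qquad \mathsf Y_j\subseteq\bigcup_{i=j-m_y}^{j-1}\mathsf Y_i\quad(j>m_y). \tag{6}$$

Appendix A1 gives such a schedule with

$$(1-\eta)\phi(\ell^*)-2(C_x+C_y)w-O(1)\le n\ln2\le(1-\eta)\mathcal E_0. \tag{7}$$

*The rates within a cycle.* In slot $0$ the rates are $a_x$ and $a_y$. The *seed* $S$ records which of $\lfloor w/\Delta\rfloor$ consecutive bins of width $\Delta$ in this slot contain a source spike. The constant $\Delta$ is chosen in Appendix A5. A table $f$ converts the seed to the key $U=f(S)\in\{0,1\}^n$.

In slot $j\ge1$ the target's rate follows the codeword for the bits in $\mathsf X_j$.

- If $j\le m_x$, their values are read from $f(S)$.
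- If $j>m_x$, each value is read by decoding the latest earlier source slot that carried it.

The source follows the same rule with $\mathsf Y_j$ and $m_y$. We have $(m_x+1)w=\tau^{xy}$, and $(m_y+1)w\le\tau^{yy}$ whenever $m_y\ge1$. By Eq. (6), both rates therefore respect their memory limits.

*The clock.* Set

$$\kappa=\frac{\eta}{b_x^2L},\qquad J=\big\lceil3(b_x/a_x)^2\eta^{-1}\ln(1/\eta)\big\rceil .$$

A *marker* is a target spike that follows the previous target spike by less than $\kappa$. A cycle occupies $(s,s+L]$ exactly when the latest marker at or before $s$ has age in $\{L,2L,\dots,JL\}$ at time $s$.

Cycles never overlap. Starts due to the same marker differ by multiples of $L$, and a new marker produces no start for a time $L$. Outside cycles the rates are $a_x$ and $a_y$.

For every table $f$ this defines a model in $\mathcal M_\tau$, with $\tau^{xx},\tau^{yx}\le(J+1)L+\kappa=O(\tau)$. Appendix A shows that its transfer entropy per unit time is close to $H(U)/L$, where $H$ is Shannon entropy, and completes the proof.

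## IV. An optimal numerical scheme

---

**Proposition 3.** Fix $0<\epsilon<C_x/2$ and $c>1$. There is a constant $K$ such that $Q_\epsilon(\tau,t)\le Kt\,e^{c\mathcal E_\epsilon}$ for all $\tau,t\ge K$.

---

The scheme uses the conditional particle filter of [15]. Retaining the hidden path that generated simulated data is an established way to bound likelihoods and entropies [16,17]. We also keep the points rejected in thinning as hidden variables, as in [18], so that no quadrature is needed. What is new here is the number of particles shown to suffice.

Simulate $(x,y)$ on $[0,t]$, obtaining $x$ by thinning a Poisson process of rate $\Lambda=2b_x$. Let $z$ be the rejected points, which have rate $\Lambda-\lambda_{x|y}$. Divide the interval into $M$ steps of length $h$, and write $x_k$ and $v_k=(y_k,z_k)$ for the points in step $k$.

Given the past, the density of $(x_k,v_k)$ with respect to ordered spike times is $G_kg_k$, where

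$$G_k=\prod_{u\in x_k}\lambda_{x|y}(u)\prod_{u\in z_k}\Big(1-\frac{\lambda_{x|y}(u)}{\Lambda}\Big),\qquad g_k=\Lambda^{|z_k|}e^{-\Lambda h}\,e^{-\int\lambda_{y|x}}\prod_{u\in y_k}\lambda_{y|x}(u), \tag{8}$$

and the integral is over step $k$. With $x$ held fixed, $g_k$ is a probability density for $v_k$ that can be sampled by thinning.

Now hold $x$ fixed and evolve $N$ particles, each a hidden path.

1. Particle 1 always follows the simulated path $v$.
2. At step $k$, each other particle independently selects a parent among all $N$, with probability proportional to the parent's weight $G_{k-1}$. It copies that path and extends it using $g_k$. At the first step it simply samples from $g_1$.
3. Writing $G_j^i$ for the weight of particle $i$, compute

$$\hat Z_k=\prod_{j\le k}\frac1N\sum_{i=1}^NG^i_j,\qquad \hat T=\frac1t\Big[\sum_{i=1}^{N_x}\ln\lambda_{x|y}(t_i)-N_x-\ln\hat Z_M\Big], \tag{9}$$

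where the last sum uses the simulated path.

Appendix B shows that, for suitable $N$ and $h$, the average of $O(\tau^2)$ independent runs plus a fixed offset has the required accuracy.

## V. Examples

### A. A Poisson source

If $a_y=b_y$, the source is Poisson, as in the second example of [2]. Then $C_y=0$ and

$$\mathcal E_\epsilon=(C_x-2\epsilon)\,\tau^{xy}.$$

The exponent does not depend on the source rate. The number of source spikes in a window sets the dimension of the integrals defining $\lambda_x$, but it does not set their optimal cost.

### B. A source with memory

If the neurons have the same range of rates and $\tau^{yy}=\tau^{xy}$, Eq. (5) gives twice the preceding exponent. The cost is squared, although the transfer entropy rate is still at most $C_x$.

For rates between 1 and 200 Hz, Eq. (2) gives $C\approx70.2$ nats per second. With 200 ms of memory, $e^{\mathcal E_0}$ is about $10^6$ for a Poisson source and $10^{12}$ for a source with memory. These figures indicate scale only, since Proposition 1 leaves subexponential factors undetermined.

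If the source's memory is so long that $\mathcal E_0<C_x\tau^{yy}$, Eq. (4) instead gives

$$\mathcal E_\epsilon=\max\Big\{\frac{C_x-2\epsilon}{C_x-C_y}\,C_x\tau^{xy},\ \ \mathcal E_0-2\epsilon\tau^{yy}\Big\}.$$

In this regime, further source memory raises the exponent exactly when $\epsilon<C_y/2$.

## VI. Conclusion

For bounded spike rates accessed by evaluation, we have found the exact exponent of the worst-case cost of computing transfer entropy over a long finite interval. It depends on the accuracy, the two Poisson capacities and the two times for which the source is remembered. No change of sampling or interpolation strategy lowers it, and a conditional particle filter attains it.

The hard models are artificial, and a particular model may be much easier. They use the target's past to keep time, so we have not determined the exponent for classes that forbid such dependence. Our upper bound concerns a finite interval and yields the stationary rate only for models that relax within it. Any method with a smaller exponent must use information about the model beyond its rate bounds and its memory of the source.

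## Appendix A: Derivation of the lower bound

Limits are taken as $\tau\to\infty$ with $m$ and $\eta$ fixed.

We repeatedly use the following inequality. Suppose $A,A'$ are strings of $r$ bits and $(A,B)=(A',B')$ outside an event of probability $p$. Then

$$|H(A|B)-H(A'|B')|\le(pr+1)\ln2. \tag{A1}$$

Indeed, conditioning also on the indicator of that event lowers each entropy by between $0$ and $\ln2$, and the resulting entropies differ by at most $pr\ln2$.

### 1. The schedule

Take $\mathsf X_1,\dots,\mathsf X_{m_x}$ and $\mathsf Y_1,\dots,\mathsf Y_{m_y}$ to be disjoint and of full size. If $m_yn_y=0$, leave all later sets empty. Otherwise call a position *pending* if it has appeared in some $\mathsf Y_i$ but in no $\mathsf X_i$.

Suppose first that $n_y\le n_x$. Leave $\mathsf Y_j$ empty for $j>m_y$. For $j>m_x$, let $\mathsf X_j$ contain the $n_x$ oldest positions pending after slot $j-1$, or all of them if there are fewer. By induction $\mathsf Y_i$ is cleared by slot $i+m_x$, which gives Eq. (6). Once some $\mathsf X_j$ is not full, that slot and every later one clear all positions from earlier source slots.

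Suppose instead that $n_y>n_x$. For $j>m_x$, let $\mathsf X_j$ contain $n_x$ positions of $\mathsf Y_{j-1}$, or all of them if there are fewer. For $j>m_y$, choose $\mathsf Y_j$ after $\mathsf X_j$. Include the positions of $\mathsf Y_{j-m_y}$ that are still pending, and fill the set as far as possible with other pending positions. Every pending position then lies in one of the last $m_y$ source slots, which gives Eq. (6). All of $\mathsf Y_{j-1}$ is pending when $\mathsf X_j$ is chosen. If $\mathsf X_j$ is not full, all $m_yn_y$ source positions have been sent by the end of slot $j$.

Stop at slot $m'$ and discard positions that belong to no $\mathsf X_j$. This preserves Eq. (6). In every case the number $n$ of remaining positions satisfies

$$\min\{n_xm',\ n_xm_x+n_y\min(m'-1,m_y)\}\le n\le n_xm_x+n_ym_y .$$

Equation (7) follows, since $m'w\ge\ell^*-w$, $m_xw=\tau^{xy}-w$ and $\tau^{yy}-2w\le m_yw\le\tau^{yy}$.

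### 2. Transfer entropy of one cycle

The start of a cycle is a stopping time determined by the target. Within the cycle, the rates depend only on elapsed time and on source spikes in that cycle. Each cycle therefore has the same law, independent of the joint past at its start. Let $\iota$ be its mean pathwise transfer entropy.

Let $V_j$ be the message actually sent by the target in slot $j$, and let $X_j$ be its spikes there. The target spikes in slot $0$ are independent of the rest of the cycle. Equation (1) is a log ratio of path densities, so

$$\iota=\sum_{j=1}^{m'}\mathbb E\ln\frac{p(X_j|V_j)}{p(X_j|X_{<j})}=\sum_{j=1}^{m'}\big[H(V_j|X_{<j})-H(V_j|X_{\le j})\big].$$

Let $U_j$ be the intended message, consisting of the bits of $U$ in $\mathsf X_j$. Let $X_j^*$ be the spikes it would produce with the same thinning noise. Within a cycle this noise is independent of the source.

There are boundedly many slots, so all source decodings succeed with probability $1-o(1)$. On this event $(V_j,X_j)=(U_j,X_j^*)$ for all $j$. By Eq. (A1) and the chain rule,

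$$\iota=\sum_jI(U_j;X^*_j|X^*_{<j})+o(\tau)=I(U;X^*)+o(\tau).$$

The sets $\mathsf X_j$ cover the key, so $U$ can be decoded from $X^*$ with probability $1-o(1)$. Fano's inequality gives, uniformly in $f$,

$$\iota=H(U)+o(\tau). \tag{A2}$$

### 3. Transfer entropy per unit time

A time $u\ge(J+1)L$ lies outside all cycles only if $[u-L,u)$ contains a marker or $[u-(J+1)L,u)$ contains none. By thinning, $x$ is contained in a Poisson process of rate $b_x$ and contains one of rate $a_x$.

The first event therefore has probability at most $b_x^2\kappa L=\eta$. For the second, take at least $JL/\kappa$ disjoint subintervals of length $\kappa$. For large $\tau$, each independently contains two points of the rate $a_x$ process, and hence a marker, with probability at least $(a_x\kappa)^2/3$. The second event thus has probability at most $\exp(-a_x^2\kappa JL/3)\le\eta$.

Outside cycles $\lambda_x=\lambda_{x|y}=a_x$. Let $\nu_t$ be the expected number of starts in $[0,t]$. Then

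$$(1-2\eta)\big(t-(J+1)L\big)\le L\nu_t\le t.$$

The first integrand in Eq. (3) is nonnegative, so $\iota\nu_{t-L}\le t\bar T(t)\le\iota\nu_t$. Also $\nu_{t-L}\ge\nu_t-1$. For $t\ge(J+2)L/\eta$ it follows that

$$(1-3\eta)\,\iota/L\le\bar T(t)\le\iota/L. \tag{A3}$$

The model regenerates whenever both trains are silent for longer than its memory, so it has a unique stationary version. Its stationary transfer entropy rate is $\iota/L$ times the probability of being in a cycle. This rate also satisfies the bounds in Eq. (A3).

### 4. Two indistinguishable key distributions

Let $Q=\lfloor e^{c\mathcal E_\epsilon}\rfloor$. We construct random distributions $\mu_0,\mu_1$ on $\{0,1\}^n$ such that, with probability $1-o(1)$,

$$H(\mu_0)\le(1+2\eta)\ln Q+o(\tau),\qquad H(\mu_1)\ge n\ln2-o(\tau). \tag{A4}$$

The laws of $Q$ conditionally independent samples from them will differ by $o(1)$ in total variation. This step is a form of Valiant's entropy lower bound [9] and uses the moment matching method of [9,19]. We include a proof of the form we need.

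Put $\zeta=Q^{-\eta}$ and $d=\lceil1/\eta\rceil$. Lagrange interpolation gives, with $0^0=1$,

$$(\zeta^2)^r=\sum_{i=0}^d\beta_i(i\zeta)^r\quad(0\le r\le d),\qquad \beta_i=\prod_{0\le j\le d,\ j\ne i}\frac{\zeta-j}{i-j}.$$

Here $\beta_0=1+O(\zeta)$ and $\beta_i=O(\zeta)$ for $i\ge1$. Writing $\beta^\pm$ for positive and negative parts, the measures

$$\omega_0=\delta_{\zeta^2}+\sum_i\beta_i^-\delta_{i\zeta},\qquad \omega_1=\sum_i\beta_i^+\delta_{i\zeta}$$

have equal moments of orders $0,\dots,d$.

From either measure $\omega$, build a random measure $\tilde\mu$ on keys. For each atom $\xi>0$, choose independent uniform strings, their number being Poisson with mean $2Qe^\xi\omega(\{\xi\})/\xi$. Give each the mass $\xi/(2Q)$. Then add $\omega(\{0\})$ times the uniform distribution.

The mass contributed by $\xi$ has mean $e^\xi\omega(\{\xi\})$ and variance $o(1)$. The total mass therefore tends to 1 in probability. Normalize $\tilde\mu$ to obtain $\mu$.

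With probability $1-o(1)$, all but $o(1)$ of $\mu_0$ lies on at most $4Q/\zeta^2$ strings, and $\mu_1$ is within $o(1)$ of uniform. Since $n=O(\tau)$, Eq. (A1) gives Eq. (A4).

Now draw a Poisson sample with intensity $2Q\tilde\mu$. A string chosen for the atom $\xi$ is drawn a Poisson number of times with mean $\xi$. Regard each draw from the uniform component as a newly chosen string drawn once. By Poisson marking, the numbers of chosen strings drawn exactly $r\ge1$ times are independent Poisson variables with means

$$\frac{2Q}{r!}\int\xi^{r-1}\,d\omega(\xi).$$

Given these counts, the strings are independent and uniform. The means agree in the two ensembles for $r\le d+1$, and the remaining means sum to $O(Q\zeta^{d+1})=o(1)$. The two samples, listed in random order, are therefore within $o(1)$ in total variation.

Given $\tilde\mu$, such a list is a sequence of independent draws from $\mu$ with an independent Poisson length. That length exceeds $Q$ with probability $1-o(1)$. Keeping the first $Q$ entries proves the claim.

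### 5. Proof of Proposition 2

The seed consists of independent bits with parameter $1-e^{-a_y\Delta}$. Its entropy per unit time diverges as $\Delta\to0$. Fix $\Delta$ so that this entropy rate exceeds the constant $\mathcal E_0/w$. By the law of large numbers, seeds of probability greater than $e^{-\mathcal E_0}$ then have total probability $o(1)$.

Draw $\mu$ from one of the two ensembles, and draw the entries of $f$ independently from $\mu$. Let $\mu_f$ be the law of $f(S)$ for fixed $f$. Given $\mu$, the contribution to $\mu_f(U=u)$ from seeds of probability at most $e^{-\mathcal E_0}$ has variance at most $\mu(u)e^{-\mathcal E_0}$. The Cauchy–Schwarz inequality and Eq. (7) give

$$\mathbb E\|\mu_f-\mu\|_1\le o(1)+\sqrt{2^ne^{-\mathcal E_0}}=o(1).$$

Thus $H(U)=H(\mu)+o(\tau)$ with probability $1-o(1)$.

By Eqs. (A2)–(A4), outside events of probability $o(1)$, the values of $\bar T(t)$ in the two ensembles are separated by a deterministic interval of length at least

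$$\frac{(1-3\eta)\,n\ln2-(1+2\eta)\,c\,\mathcal E_\epsilon}{L}-o(1).$$

We have $\ell^*\le L\le\ell^*+w$. By Eq. (7), taking $m$ large and $\eta$ small bounds this length below by a number arbitrarily close to

$$\frac{\phi(\ell^*)-c\,\mathcal E_\epsilon}{\ell^*}=2\epsilon+(1-c)\frac{\mathcal E_\epsilon}{\ell^*}>2\epsilon .$$

An algorithm of accuracy $\epsilon$ would therefore identify either ensemble with probability at least $2/3-o(1)$.

However, the clock, schedule and codes do not depend on $f$. An evaluation at any history uses at most one entry of $f$, at a seed determined by that history. We can thus answer $Q$ adaptive evaluations from $Q$ samples of $\mu$, assigning the next sample to each new seed. By Appendix A4, no test on these samples succeeds under both ensembles with probability above $1/2+o(1)$. This contradiction proves the proposition, including its stationary form. ∎

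## Appendix B: Analysis of the numerical scheme

Choose $0<\epsilon'<\epsilon$ and $\eta>0$, independently of $\tau$, such that

$$(1+\eta)\epsilon'<\epsilon,\qquad(1+\eta)\mathcal E_{\epsilon'}<c\,\mathcal E_\epsilon .$$

We use $N=\lceil\exp(b_xh+(1+\eta)\mathcal E_{\epsilon'})\rceil$ particles, with $h$ chosen in Appendix B4.

Let $Z_k=p(x_{\le k})=\int\prod_{j\le k}G_jg_j\,dv_{\le k}$. Equation (1) reads $\mathcal T_{y\to x}=\sum_i\ln\lambda_{x|y}(t_i)-\int_0^t\lambda_{x|y}-\ln Z_M$. Since $\mathbb EN_x=\mathbb E\int_0^t\lambda_{x|y}$,

$$\bar T(t)-\mathbb E\hat T=\frac1t\,\mathbb E\ln\frac{\hat Z_M}{Z_M}. \tag{B1}$$

### 1. Sign of the bias

We recall the change of measure in [15]. Consider the ordinary filter, in which all $N$ particles are resampled, and select a final particle in proportion to its weight. Its ancestral line contributes to the joint density the factor

$$\prod_k\frac{g_kG_k}{\sum_iG_k^i}=N^{-M}\,p(v|x)\,\frac{Z_M}{\hat Z_M}.$$

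The remaining factors describe the conditional filter with this line retained. Integrate, and sum over the $N^M$ equivalent labelings of the line. This gives $\mathbb E[Z_M/\hat Z_M\,|\,x]=1$ for our scheme, whose retained path has law $p(v|x)$. By Jensen's inequality, Eq. (B1) is nonnegative.

### 2. Expansion along the retained path

The next expansion is of the kind used in [20]. There its terms are controlled by uniform bounds on likelihood ratios. Here we control them under the law of the simulated path.

Let $\mathbb E^*$ denote expectation given $(x,v)$. For a nonnegative function $F$ of a hidden path, put

$$\gamma_k(F)=\hat Z_{k-1}\frac1N\sum_iG_k^iF^i,\qquad \Gamma_kF=\int G_kg_kF\,dv_k,$$

with $\hat Z_0=Z_0=1$ and $\gamma_0(F)=F$. Separating particle 1 from the others gives

$$\mathbb E^*\gamma_k(F)\le\mathbb E^*\gamma_{k-1}(\Gamma_kF)+\frac1N\,G_k(v)F(v)\,\mathbb E^*\hat Z_{k-1}.$$

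Iterate from $\gamma_k(1)=\hat Z_k$, using $\Gamma_{j+1}\cdots\Gamma_k1=p(x_{j+1:k}|x_{\le j},y_{\le j})$. With $r_k=\mathbb E^*\hat Z_k/Z_k$, we obtain

$$r_k\le1+\sum_{j=1}^kr_{j-1}\frac{B_{jk}}N,\qquad B_{jk}=\frac{G_j(v)\,p(x_{j+1:k}|x_{\le j},y_{\le j})}{p(x_{j:k}|x_{<j})}.$$

Consequently

$$r_M\le\sum_\pi\prod_{[j,k]\in\pi}\frac{B_{jk}}N. \tag{B2}$$

Here $\pi$ ranges over partitions of a final segment of $\{1,\dots,M\}$, possibly empty, into consecutive blocks. Each partition is determined by its left endpoints, so there are $2^M$ terms.

### 3. Information carried by the hidden past

For either neuron and $\theta>0$, define

$$C^\theta=\max_{a\le\lambda\le b}\Big[\lambda\,\frac{(\lambda/\rho)^\theta-1}{\theta}-\lambda+\rho\Big].$$

This tends to $C$ as $\theta\to0$, and it vanishes when $a=b$. Fix $\theta$ so that $C^\theta\le(1+\eta)C$ for both neurons.

For a block $[j,k]$, let $\ell=(k-j)h$. Given the joint past, consider two auxiliary dynamics on $(jh,kh]$.

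1. The target has constant rate $\rho_x$, and the source keeps its model rate.
2. The target has rate $\rho_x$ for an initial time $\min(\ell,\tau^{xy})$, and the source has rate $\rho_y$ for an initial time $\min(\ell,\tau^{yy})$. Each then resumes its model rate.

In both cases, the law of $x_{j+1:k}$ does not depend on $y_{\le j}$. In the second case this holds because each model rate resumes only after $y_{\le j}$ has left its window. Choose the dynamics corresponding to the smaller term in $\phi(\ell)$, and let $q_{jk}(x_{j+1:k}|x_{\le j})$ be its target density.

Let $\mathcal L$ be the joint likelihood ratio of the true dynamics to the auxiliary dynamics. Over the trains and intervals on which a rate was replaced,

$$\mathcal L^\theta=\Big[e^{-\int\lambda((\lambda/\rho)^\theta-1)}\prod_{\text{spikes}}(\lambda/\rho)^\theta\Big]\exp\int\big[\lambda((\lambda/\rho)^\theta-1)-\theta(\lambda-\rho)\big].$$

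The first bracket is the likelihood ratio for changing the bounded rates $\lambda$ to $\lambda(\lambda/\rho)^\theta$, so it has conditional mean one. The last exponential is at most $e^{\theta(1+\eta)\phi(\ell)}$.

Define

$$A_{jk}=\frac{p(x_{j+1:k}|x_{\le j},y_{\le j})}{q_{jk}} .$$

This is the auxiliary conditional mean of $\mathcal L$ given the past and $x_{j+1:k}$. Jensen's inequality for the power $1+\theta$, followed by a return to the true law, gives

$$\mathbb E[A_{jk}^\theta\,|\,x_{\le j},y_{\le j}]\le\mathbb E[\mathcal L^\theta\,|\,x_{\le j},y_{\le j}]\le e^{\theta(1+\eta)\phi(\ell)}. \tag{B3}$$

Also define

$$A'_{jk}=\frac{b_x^{|x_j|}e^{-b_xh}\,q_{jk}}{p(x_{j:k}|x_{<j})}.$$

This depends only on $x_{\le k}$. Its numerator is a conditional probability density, so $\mathbb E[A'_{jk}|x_{<j}]=1$.

Since $G_j\le b_x^{|x_j|}$ and $\phi(\ell)\le\mathcal E_{\epsilon'}+2\epsilon'\ell$, our choice of $N$ gives

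$$\frac{B_{jk}}N\le\big(A_{jk}e^{-(1+\eta)\phi(\ell)}\big)\,A'_{jk}\,e^{2(1+\eta)\epsilon'\ell}. \tag{B4}$$

### 4. Proof of Proposition 3

Fix $\pi$. Successive conditioning on the joint past, using Eq. (B3), shows that $\prod_\pi(A_{jk}e^{-(1+\eta)\phi(\ell)})^\theta$ has mean at most one. Successive conditioning on the target's past shows that $\prod_\pi A'_{jk}$ has mean one.

For any $2^M$ positive variables of mean at most one, the expected logarithm of their maximum is at most $M\ln2$. Apply this to both families, and bound the sum in Eq. (B2) by $2^M$ times its largest term. The lengths $\ell$ in any partition sum to at most $t$. Equations (B1) and (B4), with Jensen's inequality, now give

$$0\le\bar T(t)-\mathbb E\hat T\le\frac{\mathbb E\ln r_M}{t}\le2(1+\eta)\epsilon'+\frac{(2+1/\theta)\ln2}{h}.$$

Choose a constant $h_0$ for which the right side at $h=h_0$ is a number $\beta<2\epsilon$. For $t\ge h_0$, choose $M$ so that $h=t/M\in[h_0,2h_0]$. Then $\hat T+\beta/2$ has bias at most $\beta/2<\epsilon$ in absolute value.

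Let $N_z$ be the number of rejected points on the retained path. Equation (8) gives

$$a_x^{N_x}2^{-N_z}N^{-M}\le\hat Z_M\le b_x^{N_x}.$$

Since $N_x+N_z$ is Poisson with mean $\Lambda t$ and $\ln N=O(\tau)$, we have $\mathbb E\hat T^2=O(\tau^2)$ uniformly in the model and in $t\ge h_0$. By Chebyshev's inequality, the average of $\hat T+\beta/2$ over $O(\tau^2)$ runs is within $\epsilon$ of $\bar T(t)$ with probability at least $5/6$.

Each run uses $O(Nt)$ evaluations in expectation. We abort if the total exceeds six times the resulting bound on its mean, which happens with probability at most $1/6$. The cost is therefore $O(\tau^2Nt)=O(t\,e^{c\mathcal E_\epsilon})$. ∎
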